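\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dv}{\mathit{div}}

\begin{document}

\title{\Large Fair Max-Min Diversification in Few Passes:\\
Beating $1/5$ in General Metrics Takes Almost Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair max-min diversification asks for $k$ out of $n$ items that are as far apart as possible, subject to lower and upper bounds on the number taken from each of $C$ groups. Wang, Mathioudakis, Li, and Fabbri obtain a $\frac{1-\varepsilon}{5}$-approximation from a coreset of at most $Ck$ items, and a variant of their method needs only one pass over the data. We prove that, in general metric spaces with many groups, the factor $\frac15$ cannot be improved by a much larger summary, even with several more passes. Every randomized algorithm that beats $\frac15$ in $o(\sqrt{\log n/\log\log n})$ passes needs $n^{1-o(1)}$ bits of memory on instances with $C=k=n^{o(1)}$. The bound uses no complexity assumption, allows arbitrary encodings and unlimited running time, and also applies to estimating the optimal value. For any constant number $p$ of passes, it persists when every group may fall short of its proportional share by a fraction $\frac{1}{8p}$.
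\end{abstract}

\section{Introduction}
\label{sec:intro}

A summary of a large dataset should avoid near-duplicates, and it should not leave out any of the populations that the data describe. \emph{Fair max-min diversification} (FMMD) expresses both requirements. Its input is a set of $n$ items in a metric space, divided into $C$ groups. The task is to choose $k$ items, with the number from each group in a prescribed range, so that the closest two are as far apart as possible.

Wang \emph{et al.}~\cite{WMLF} solve this problem on datasets with millions of items. Their algorithm, \textsf{FMMD-S}, keeps at most $k$ items per group and then solves an integer program on this \emph{coreset}. It achieves a $\frac{1-\varepsilon}{5}$-approximation. The hardness result in the same paper excludes only factors above $\frac12$, and it holds without any fairness constraint.

The factor $5$ is lost when items are discarded. Two items of an optimal solution at distance $5$ may each be replaced by a retained item at distance $2$, and the replacements may end up at distance $1$. This loss looks avoidable. One could retain $k^{10}$ items per group, or keep a sketch of the discarded items. One could also solve the integer program, see which replacements collide, and return to the data for better ones. In this paper, we show that no combination of these remedies improves the worst-case factor at all, unless it stores almost the whole dataset or returns to it an unbounded number of times.

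\subsection{Related Work}
\label{subsec:literature}

Without fairness constraints, the best polynomial-time factor is $\frac12$ unless P=NP~\cite{RRT}, and $\frac{1-\varepsilon}{2}$ is attainable in one pass with little memory (see~\cite{WFM}). Indyk \emph{et al.}~\cite{IMMM} gave composable coresets with factor $\frac13$, and Aghamolaei \emph{et al.}~\cite{AFZ} showed that this is optimal. Their lower bound concerns subsets of items chosen in a single round.

Moumoulidou \emph{et al.}~\cite{MMM} introduced the fair problem with exact quotas and obtained the factor $\frac15$ from a per-group coreset. Addanki \emph{et al.}~\cite{AMMM} and Mahabadi and Trajanovski~\cite{MT} developed further summaries for fair diversification. Wang, Fabbri, and Mathioudakis~\cite{WFM} gave one-pass algorithms with factors $\frac{1-\varepsilon}{4}$ for two groups and $\frac{1-\varepsilon}{3C+2}$ in general. Adriaens and Tatti~\cite{AT} improved the polynomial-time factor for $k\le C$ and observed that the known hardness results were still those of the unconstrained problem.

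Recent work has improved the algorithms that have unrestricted access to the data. For exact quotas, Mahabadi \emph{et al.}~\cite{MNS} achieve $\frac16$ in time $f(C)\,n^{O(1)}$. Mestre \emph{et al.}~\cite{MTW} achieve $\frac14$ in time $2^{O(k)}n^{O(1)}$. Ansari \emph{et al.}~\cite{AABMZ} achieve $\frac14$ for any constant number of groups and $\frac12$ for two groups. Thus $\frac15$ is no longer a barrier for running times comparable to that of \textsf{FMMD-S}. We are not aware of a published multi-pass lower bound that separates FMMD from the unconstrained problem.

Our proof draws on ideas from graph streaming. Goel \emph{et al.}~\cite{GKK} used Ruzsa--Szemer\'edi graphs~\cite{RS} to hide one important substructure among many similar ones. Assadi and Raz~\cite{AR} and Chen \emph{et al.}~\cite{CKPSSY} kept such a substructure hidden over several passes. The lines in our gadget are a variant of the arithmetic progressions in~\cite{RS}, and excluding short cycles by means of Sidon sets is a standard device (see~\cite{LV}). The source of hardness is pointer chasing~\cite{NW,Y}. Our contributions are a gadget with distance gap $5$ that has superpolynomially many configurations relative to its number of groups, and a way to chain such gadgets using only the fairness constraints.

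\subsection{Our Results}
\label{subsec:results}

Our main result (Theorem~\ref{thm:main}) is a family of instances whose optimal value is either $5$ or $1$, and on which the two cases are hard to tell apart in few passes. It has three consequences for randomized algorithms that beat $\frac15$ in general metric spaces (Corollary~\ref{cor:main}).
\begin{itemize}
\item With $o(\sqrt{\log n/\log\log n})$ passes, such an algorithm needs $n^{1-o(1)}$ bits, even when $C=k=n^{o(1)}$ and one item is required from each group.
\item With memory polynomial in $k$ and $\log n$, it needs $\Omega(\sqrt{\log k/\log\log k})$ passes, even when $n$ is polynomial in $k$.
\item For constant $p$, a $p$-pass algorithm still needs $n^{1-o(1)}$ bits under the proportional bounds of~\cite{WMLF} with slack $\alpha\le\frac1{8p}$. This holds even if its output is compared only with the best exactly proportional solution.
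\end{itemize}
In contrast, one pass and $O(Ck/\varepsilon)$ stored items suffice for the factor $\frac{1-\varepsilon}{5}$ when the ratio between the largest and smallest distances is bounded, as it is in our instances (Fact~\ref{fact:onepass}). Hence $\frac15$ is the exact threshold for few passes and small memory. The theorem also bounds the communication between two machines that each hold entire groups.

These results concern memory and passes, and say nothing about running time. The number of groups in our instances grows with $n$, and we make no claim for $\ell_1$ or $\ell_2$ distances.

\section{Preliminaries}
\label{sec:def}

This section defines the problem and the model, and records two known results. Logarithms are to base $2$.

\paragraph{Fair Max-Min Diversification (FMMD).}
Let $V=V_1\cup\dots\cup V_C$ be a set of $n$ items, partitioned into groups, with a metric $d$. The diversity of $S\subseteq V$ is $\dv(S)=\min\{d(u,v): u,v\in S,\ u\ne v\}$. A set $S$ is \emph{feasible} if $|S|=k$ and $l_c\le|S\cap V_c|\le h_c$ for all $c\in[C]$. We write $\OPT$ for the largest diversity of a feasible set. When the groups have equal sizes and $k=QC$, the \emph{proportional bounds with slack $\alpha$} are $l_c=\lceil(1-\alpha)Q\rceil$ and $h_c=\lfloor(1+\alpha)Q\rfloor$.

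\paragraph{Streaming Model.}
The items come from a finite metric space $\mathcal U$ whose points carry group labels. The algorithm knows $\mathcal U$, $n$, $k$, and the bounds in advance, so it can evaluate any distance for free. It reads the names of the items of $V\subseteq\mathcal U$ in $p$ passes, in an adversarial order, and then gives its answer. We charge only for the bits in its memory. It \emph{beats $\frac15$} if, on every input, it returns a feasible $S$ with $\dv(S)>\OPT/5$ with probability at least $\frac23$.

\paragraph{A One-Pass Upper Bound.}
\textsf{FMMD-S} builds its coreset by repeated farthest-point scans. Replacing the scans by a threshold rule gives the following known guarantee; see~\cite{MMM,WMLF} and~\cite[Proposition~3]{AT}. We repeat the argument for completeness.

\begin{fact}\label{fact:onepass}
Let $\varepsilon\in(0,1)$ and $\Phi\ge2$. If all distances between distinct items lie in $[1,\Phi]$, then a $\frac{1-\varepsilon}{5}$-approximate solution can be found in one pass by storing $O(Ck\,\varepsilon^{-1}\log\Phi)$ items.
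\end{fact}
\begin{proof}
For each $\delta\in[1,\Phi]$ that is a power of $\frac1{1-\varepsilon}$ and each group $c$, maintain a set $U_c$. Add an arriving item of $V_c$ if $|U_c|<k$ and the item is at distance at least $\frac{2\delta}5$ from every item of $U_c$. At the end, return the best feasible set of stored items.

Consider a $\delta$ with $(1-\varepsilon)\OPT\le\delta\le\OPT$ and an optimal solution. In each group with $|U_c|<k$, replace every optimal item by an item of $U_c$ at distance less than $\frac{2\delta}5$. The replacements are more than $\frac\delta5$ apart. Now fill the places of the other groups one at a time. Fewer than $k$ items have been chosen so far, and each is at distance less than $\frac\delta5$ from at most one of the $k$ items of $U_c$. Hence some item of $U_c$ is at distance at least $\frac\delta5$ from all of them.
\end{proof}

\paragraph{Pointer Chasing.}
Let $M$ be even. Alice holds $f_A:[M]\to[M]$ and Bob holds $f_B:[M]\to[M]$. Write $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$, and put
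\begin{equation}\label{eq:pointers}
\sigma_1=1,\qquad \sigma_{t+1}=f_t(\sigma_t)\quad(t=1,\dots,L).
\end{equation}
We use the following slightly weakened form of a theorem of Yehudayoff, which sharpens a bound of Nisan and Wigderson~\cite{NW}.

\begin{theorem}[\cite{Y}]\label{thm:pc}
Suppose that a randomized protocol has at most $L-2$ messages and, on every input, announces the parity of $\sigma_{L+1}$ correctly with probability at least $\frac23$. Then it communicates $\Omega(M/L)-O(L\log M)$ bits in the worst case.
\end{theorem}

\section{The Lower Bound}
\label{sec:lb}

We first build a gadget (Section~\ref{subsec:gadget}). It has a small set of \emph{cells} and a very large family of \emph{regions}, which are sets of cells. Each region has its own items, one per cell, at pairwise distance at least $5$. If those items are missing, only a small fraction of the region's cells can be used without creating distance $1$.

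We then arrange copies of the gadget in levels (Section~\ref{subsec:chain}). Groups that cannot be served in their gadget must take space from groups on the next level, and this determines which region is needed there. The instance therefore follows a chain of pointers, which gives the lower bound (Section~\ref{subsec:space}).

\subsection{A Gadget with Many Hidden Solutions}
\label{subsec:gadget}

Let $M$ be a sufficiently large even integer and let $\mu=\log M$. Choose an odd prime $r$ with
\[
\sqrt{\mu/\log\mu}\le r\le 3\sqrt{\mu/\log\mu},
\]
and set $q=r^4$ and $D=2^{\lceil 2(\mu+1)/r\rceil}$. Then $\log D=\Theta(\sqrt{\mu\log\mu})$, and in particular $D\ge r$.

\paragraph{Labels.}
The additive group of $\F_q$ is isomorphic to $\F_{r^2}\times\F_{r^2}$. Let $\Lambda\subseteq\F_q$ be the image of $\{(u,u^2):u\in\F_{r^2}\}$. We call its $r^2$ elements \emph{labels}. In odd characteristic, $u+v$ and $u^2+v^2$ determine $uv$, and hence the multiset $\{u,v\}$. So $\Lambda$ is a Sidon set: for any four labels,
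\begin{equation}\label{eq:sidon}
\lambda+\lambda'=\kappa+\kappa'\quad\Longrightarrow\quad(\lambda,\lambda')=(\kappa,\kappa')\ \text{ or }\ (\lambda,\lambda')=(\kappa',\kappa).
\end{equation}
Fix any bijection between $\Lambda$ and the affine plane over $\F_r$. Each of the $r$ finite slopes, indexed by $i\in[r]$, partitions $\Lambda$ into $r$ \emph{blocks of slope $i$}, each of size $r$. Two distinct labels share a block for at most one slope.

\paragraph{Directions and Words.}
A \emph{direction} is a pair $j=(i,a)\in[r]\times\F_D$, and $i$ is its slope. A \emph{word} is a set of $r$ directions, one of each slope. Let $m$ be the least integer with $q^{m-r-4}\ge2(rD)^4$.

\begin{lemma}\label{lm:words}
There are a set $\Sigma$ of $M$ words and vectors $g_j\in\F_q^m$, one for each direction $j$, with the following properties.
\begin{enumerate}
\item[i)] Any two distinct words $\sigma,\sigma'\in\Sigma$ satisfy $|\sigma\setminus\sigma'|>r/2$.
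\item[ii)] For every $\sigma\in\Sigma$ and every set $X$ of at most four directions outside $\sigma$, the vectors $g_j$ with $j\in\sigma\cup X$ are linearly independent.
\end{enumerate}
\end{lemma}
\begin{proof}
Evaluate the polynomials of degree at most $\frac{r-1}2$ over $\F_D$ at $r$ fixed distinct points. This Reed--Solomon code gives $D^{(r+1)/2}\ge2M$ words, any two of which share at most $\frac{r-1}2$ directions.

Choose the vectors $g_j$ independently and uniformly. Any given $r+4$ of them are dependent with probability at most $\sum_{i=0}^{r+3}q^{i-m}\le q^{r+4-m}$. There are at most $(rD)^4$ sets $X$ of size four, so each word violates \emph{ii)} with probability at most $\frac12$. For some choice of the vectors, at least $M$ of the words therefore satisfy \emph{ii)}.
\end{proof}

\paragraph{Gadget Description.}
The set of \emph{cells} is $Z=\Lambda\times\F_q^m$. The minimality of $m$ gives $D\le|Z|\le2r^2q^{r+5}(rD)^4$, so
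\begin{equation}\label{eq:cells}
\log|Z|=\Theta\big(\sqrt{\mu\log\mu}\big).
\end{equation}
A \emph{line of direction $j$} is a set of cells
\[
\{(\lambda,\;y+\lambda g_j):\lambda\in A\},
\]
where $y\in\F_q^m$ and $A$ is a block with the slope of $j$. The lines of a fixed direction have $r$ cells each and partition $Z$.

For $\sigma\in\Sigma$, let $H_\sigma$ be the span of $\{g_j:j\in\sigma\}$. The \emph{region} of $\sigma$ is $R(\sigma)=\Lambda\times H_\sigma$. Every region has exactly $T=r^2q^r$ cells. If $j\in\sigma$, then a line of direction $j$ that meets $R(\sigma)$ lies inside it.

The gadget is a graph $\Gamma$. Its vertices are the pairs $(z,\sigma)$ with $\sigma\in\Sigma$ and $z\in R(\sigma)$. We call $(z,\sigma)$ a \emph{$\sigma$-vertex} and say that it lies in cell $z$. Two vertices $(z,\sigma)$ and $(z',\sigma')$ are adjacent if $z$ and $z'$ are distinct cells on a common line whose direction belongs to neither $\sigma$ nor $\sigma'$.

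\paragraph{Theoretical Analysis.}
The next two lemmas describe a region with and without its own vertices.

\begin{lemma}[Separation]\label{lm:sep}
For every $\sigma\in\Sigma$, any two distinct $\sigma$-vertices are at distance at least $5$ in $\Gamma$.
\end{lemma}
\begin{proof}
Consider a walk of length $w$, where $1\le w\le4$, from a $\sigma$-vertex to a $\sigma$-vertex. Let $(\lambda_0,x_0),\dots,(\lambda_w,x_w)$ be its cells, and let $j_t$ be a direction that witnesses its $t$-th edge. Put $a_t=\lambda_t-\lambda_{t-1}$. By the definitions of lines and edges,
\[
a_t\ne0,\qquad x_t-x_{t-1}=a_tg_{j_t},\qquad j_1,j_w\notin\sigma.
\]
Say that a direction $j$ \emph{cancels} if $\sum_{t:j_t=j}a_t=0$. It suffices to show that every direction cancels. In that case $\lambda_w=\lambda_0$ and $x_w=x_0$, so the walk ends where it started.

We have $\sum_ta_tg_{j_t}=x_w-x_0\in H_\sigma$. By Lemma~\ref{lm:words}\,\emph{ii)}, every direction outside $\sigma$ cancels. If no step has its direction in $\sigma$, we are done.

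Otherwise, at most three steps have directions outside $\sigma$. Each such direction occurs at least twice, because it cancels and $a_t\ne0$. Hence all these steps have the same direction. The steps with directions in $\sigma$ are neither first nor last, so they are the steps $u+1,\dots,v$ for some $1\le u<v\le w-1$. Cancellation of the outside direction reads
\[
(\lambda_u-\lambda_0)+(\lambda_w-\lambda_v)=0 .
\]
By~\eqref{eq:sidon}, there are two cases.

\underline{Case \#1} ($\lambda_u=\lambda_0$ and $\lambda_w=\lambda_v$): Since $u+(w-v)\le3$, we have $u=1$ or $v=w-1$. Then $a_1=0$ or $a_w=0$, a contradiction.

\underline{Case \#2} ($\lambda_u=\lambda_v$ and $\lambda_w=\lambda_0$): Consecutive labels differ and $v-u\le2$, so $v=u+2$. The distinct labels $\lambda_u=\lambda_{u+2}$ and $\lambda_{u+1}$ share a block with the slope of $j_{u+1}$, and also a block with the slope of $j_{u+2}$. These slopes must be equal. Since $\sigma$ contains only one direction of each slope, $j_{u+1}=j_{u+2}$. This direction cancels, because $a_{u+1}+a_{u+2}=\lambda_v-\lambda_u=0$.
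\end{proof}

\begin{lemma}[Capacity]\label{lm:cap}
Let $\sigma\in\Sigma$, and let $I$ be an independent set of $\Gamma$ with no $\sigma$-vertex. Then at most $2T/r$ cells of $R(\sigma)$ contain a vertex of $I$.
\end{lemma}
\begin{proof}
Choose one vertex $(z,\sigma')\in I$ in each such cell. For each $j\in\sigma\setminus\sigma'$, let this vertex claim the pair consisting of $j$ and the line of direction $j$ through $z$. By Lemma~\ref{lm:words}\,\emph{i)}, each chosen vertex claims more than $r/2$ pairs. Two chosen vertices that claimed the same pair would be adjacent. Each of the $r$ directions of $\sigma$ has $T/r$ lines in $R(\sigma)$, so only $T$ pairs are available.
\end{proof}

\subsection{Chaining Gadgets through the Fairness Constraints}
\label{subsec:chain}

Fix integers $L\ge2$ and $Q\ge1$, where $Q$ will be the share of each group. Number the words so that $\Sigma=[M]$. The pointers $\sigma_t$ in~\eqref{eq:pointers} are then words, and $\sigma_1$ does not depend on the players' inputs.

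\paragraph{Groups.}
Take a complete $|Z|$-ary tree with its leaves at level $1$ and its root at level $L$. Index the children of each internal node by the cells, and write $z_\nu$ for the index of a non-root node $\nu$. A node $\nu$ at level $t$ has one group $(\nu,z,b)$ for each $z\in Z$ and $b\in[T^{t-1}]$. The number of groups is $C=\sum_{t=1}^L|Z|^{L-t+1}T^{t-1}$, so
\begin{equation}\label{eq:groups}
|Z|^L\le C\le L|Z|^L .
\end{equation}

\paragraph{The Metric Space.}
Put $B=Q(M+T^{L-1}+1)$. The points of $\mathcal U$ are the vertices of a graph $G$, which is the disjoint union of three kinds of pieces.
\begin{enumerate}
\item \emph{Gadgets.} For each node $\nu$ at level $t$ and each $b\in[T^{t-1}]$, there are $Q$ copies of $\Gamma$. In these copies, the vertices in cell $z$ belong to group $(\nu,z,b)$. The $\sigma$-vertices of all $QT^{t-1}$ copies at $\nu$ are the \emph{$\sigma$-items of $\nu$}.
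\item \emph{Seats.} Each non-root node $\nu$ at level $t$, with parent $\pi$, has $QT^t$ cliques called \emph{seats}. Every seat of $\nu$ serves all groups of $\nu$. It also serves exactly one of the $T^t$ groups $(\pi,z_\nu,b)$, and each of these groups gets $Q$ seats. A seat contains $B$ points of every group that it serves. In a seat of $\nu$, points of the groups of $\nu$ are called \emph{up-items}, and points of the group of $\pi$ are called \emph{down-items}.
\item \emph{Isolated points.} For each leaf $\nu$ and each $z\notin R(\sigma_1)$, the group $(\nu,z,1)$ has $Q$ isolated vertices. These also count as down-items.
\end{enumerate}
Let $d(u,v)$ be the minimum of $5$ and the distance between $u$ and $v$ in $G$. This is a metric, and it does not depend on $f_A$ or $f_B$. A set has diversity greater than $1$ exactly when it is independent in $G$.

\paragraph{The Dataset.}
Given $f_A$ and $f_B$, the dataset $V$ contains the isolated points and, from every seat, one point of each group that the seat serves. It contains the following gadget items:
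\begin{itemize}
\item the $\sigma$-items of a non-root node $\nu$ at level $t$, if and only if $z_\nu\notin R(f_t(\sigma))$;
\item the $\sigma$-items of the root, if and only if $f_L(\sigma)$ is odd.
\end{itemize}
So far, a group has at most $QM$ gadget items, $QT^{L-1}$ up-items, and $Q$ down-items. Every group is served by some seat, and we add further points from that seat until the group has exactly $B$ items. Thus $n=CB$. The items of a group at level $t$ depend only on $f_t$.

\paragraph{Theoretical Analysis.}
Call a group $(\nu,z,b)$ at level $t$ \emph{active} if $z\in R(\sigma_t)$. A node at level $t$ has $T^t$ active groups. Call the node \emph{open} if $V$ contains its $\sigma_t$-items, and \emph{closed} otherwise. By construction,
\begin{equation}\label{eq:closed}
\text{a non-root node $\nu$ at level $t$ is closed}\iff z_\nu\in R(\sigma_{t+1}),
\end{equation}
and the root is closed exactly when $\sigma_{L+1}$ is even.

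\begin{lemma}\label{lm:yes}
If $\sigma_{L+1}$ is odd, then some $S\subseteq V$ has exactly $Q$ items from every group and $\dv(S)=5$.
\end{lemma}
\begin{proof}
Each inactive group takes $Q$ down-items. At a leaf these are its isolated points, and at an internal node they come from its $Q$ seats at a child. Each active group of an open node at level $t$ takes its $\sigma_t$-item in each of its $Q$ copies of $\Gamma$. A closed node is not the root. If it is at level $t$, then its $T^t$ active groups divide its $QT^t$ seats equally and take one up-item from each seat.

Up-items are taken only from seats of closed nodes. By~\eqref{eq:closed}, the down-items in those seats belong to active groups, so they are not taken. Hence every seat contains at most one item of $S$. In a copy of $\Gamma$ at level $t$, the set $S$ contains only $\sigma_t$-vertices, which are at distance at least $5$ by Lemma~\ref{lm:sep}. Items in different pieces of $G$ are at distance $5$.
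\end{proof}

\begin{lemma}\label{lm:no}
Let $\alpha\ge0$ and $\gamma=\alpha+2Q/r$, and suppose that $L\gamma<1$. If $\sigma_{L+1}$ is even, then every $S\subseteq V$ with at least $(1-\alpha)Q$ items from every group has $\dv(S)=1$.
\end{lemma}
\begin{proof}
Suppose that such a set $S$ is independent in $G$. We show by induction on $t$ that, for every closed node $\nu$ at level $t$, the groups of $\nu$ have at least $(1-t\gamma)QT^t$ up-items in $S$. This is a contradiction at the root, which is closed and has no up-items.

Apply Lemma~\ref{lm:cap} with $\sigma=\sigma_t$ to each of the $QT^{t-1}$ copies of $\Gamma$ at $\nu$. It shows that at most $(2Q/r)T^t$ active groups of $\nu$ have a gadget item in $S$. The remaining active groups use only up-items and down-items, and together they have at least
\[
(1-2Q/r)\,T^t\cdot(1-\alpha)Q\ \ge\ (1-\gamma)QT^t
\]
items in $S$. It remains to show that at most $(t-1)\gamma QT^t$ of these are down-items.

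If $t=1$, active groups have no down-items. If $t>1$, their down-items lie in the seats of the $T$ children indexed by $R(\sigma_t)$. These children are closed by~\eqref{eq:closed}. Each has $QT^{t-1}$ seats, and a seat contains at most one item of $S$. By induction, up-items occupy all but at most $(t-1)\gamma QT^{t-1}$ seats of each child. Summing over the $T$ children gives the required bound.
\end{proof}

\subsection{Memory and Pass Complexity}
\label{subsec:space}

Combining the construction with the hardness of pointer chasing gives our main theorem.

\begin{theorem}\label{thm:main}
Let $M$ be a sufficiently large even integer, and let $p$ and $Q$ be positive integers with $pQ\le\frac1{20}\sqrt{\log M/\log\log M}$. There is a family of datasets in a common metric space with nonzero distances in $\{1,\dots,5\}$. Each dataset has $n$ items in $C$ groups of equal size, where, for $k=QC$,
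\[
M\le n\le k^2M\qquad\text{and}\qquad\log k=\Theta\big(p\sqrt{\log M\log\log M}\big).
\]
Each dataset is of one of two types:
\begin{enumerate}
\item[i)] some set with exactly $Q$ items from every group has diversity $5$;
\item[ii)] every set with at least $(1-\frac1{8p})Q$ items from every group has diversity $1$.
\end{enumerate}
Every randomized $p$-pass algorithm that determines the type with probability at least $\frac23$ uses $\Omega(M/p^2)$ bits of memory. Moreover, the groups can be assigned to two machines so that every protocol with at most $2p$ messages that announces the type with this probability communicates $\Omega(M/p)$ bits.
\end{theorem}
\begin{proof}
Use the datasets of Section~\ref{subsec:chain} with $L=2p+2\le4p$, and let $\alpha=\frac1{8p}$. Since $r\ge20pQ$,
\[
L\Big(\alpha+\frac{2Q}r\Big)\le\frac12+\frac{8pQ}r\le\frac9{10}.
\]
By Lemmas~\ref{lm:yes} and~\ref{lm:no}, the dataset has type \emph{i)} if $\sigma_{L+1}$ is odd and type \emph{ii)} otherwise. The estimate of $\log k$ follows from~\eqref{eq:cells} and~\eqref{eq:groups}. Also $n=k(M+T^{L-1}+1)$ and $T^{L-1}+1\le k$, so $M\le n\le k(M+k)\le k^2M$.

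Give Alice the groups at odd levels and Bob the groups at even levels. Both can construct their groups from their own functions. A protocol with at most $2p=L-2$ messages that announces the type also announces the parity of $\sigma_{L+1}$. By Theorem~\ref{thm:pc}, it communicates $\Omega(M/L)-O(L\log M)=\Omega(M/p)$ bits.

Finally, run a $p$-pass algorithm with $s$ bits of memory on Alice's items followed by Bob's. The players can simulate it by sending its memory $2p-1$ times, after which Bob announces the type. Hence $(2p-1)s+1=\Omega(M/p)$, and $s=\Omega(M/p^2)$.
\end{proof}

The theorem already applies to algorithms that only estimate $\OPT$ within a factor smaller than $5$. For algorithms that return a solution, it gives the bounds stated in the introduction.

\begin{corollary}\label{cor:main}
Consider randomized streaming algorithms for FMMD in general metric spaces.
\begin{enumerate}
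\item[i)] Suppose that an algorithm beats $\frac15$ whenever $l_c=h_c=1$ for all $c$, and makes $o(\sqrt{\log n/\log\log n})$ passes. Then, for infinitely many $n$, it uses $n^{1-o(1)}$ bits on instances with $C=k=n^{o(1)}$.
\item[ii)] Suppose that an algorithm beats $\frac15$ whenever $l_c=h_c=1$ for all $c$, and uses $O((k\log n)^A)$ bits for a constant $A$. Then, for infinitely many $k$, it makes $\Omega(\sqrt{\log k/\log\log k})$ passes on instances with $n=k^{O(1)}$. The implied constants depend on $A$.
\item[iii)] Fix positive integers $p,Q$ and $0\le\alpha\le\frac1{8p}$. Suppose that a $p$-pass algorithm beats $\frac15$ for groups of equal size, $k=QC$, and proportional bounds with slack $\alpha$. Then, for infinitely many $n$, it uses $n^{1-o(1)}$ bits on instances with $k=n^{o(1)}$. This remains true if $\OPT$ is replaced by the optimum for slack $0$.
\end{enumerate}
\end{corollary}
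\begin{proof}
In each part, the algorithm determines the type in Theorem~\ref{thm:main}. On type \emph{i)} it returns a set of diversity greater than $1$ with probability at least $\frac23$, and on type \emph{ii)} no feasible set has such diversity.

For \emph{i)}, take $Q=1$, and let $p$ be the largest number of passes made on inputs with at most $M^2$ items. Then $p=o(\sqrt{\log M/\log\log M})$. The theorem gives $k=M^{o(1)}$ and $n=M^{1+o(1)}\le M^2$, and the memory is $\Omega(M/p^2)=n^{1-o(1)}$. Part \emph{iii)} follows in the same way with $p$ and $Q$ constant.

For \emph{ii)}, take $Q=1$ and $p=\lfloor\eta\sqrt{\log M/\log\log M}\rfloor$ for a constant $0<\eta\le\frac1{20}$. Then $\log k=\Theta(\eta\log M)$, so $n=k^{O(1/\eta)}$. If $\eta$ is small enough in terms of $A$, then $(k\log n)^A=o(M/p^2)$. The algorithm must therefore make more than $p=\Omega(\sqrt{\log k/\log\log k})$ passes.
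\end{proof}

In part \emph{iii)}, the bounds are true ranges with $l_c<Q<h_c$ as soon as $\alpha Q\ge1$. Note also that $|\mathcal U|=n^{O(1)}$, so an item is named with $O(\log n)$ bits. On the instances of parts \emph{i)} and \emph{iii)}, the algorithm of Fact~\ref{fact:onepass} thus uses $n^{o(1)}$ bits for fixed $\varepsilon$. Storing the whole dataset takes $O(n\log n)$ bits, so our memory bound is optimal up to a factor $n^{o(1)}$.

\section{Conclusion}
\label{sec:conclusion}

We showed that the factor $\frac15$ of \textsf{FMMD-S} is the best possible in general metric spaces with many groups, for algorithms that use $n^{1-\Omega(1)}$ bits and $o(\sqrt{\log n/\log\log n})$ passes. Without fairness constraints, one pass comes arbitrarily close to $\frac12$, so the constraints alone account for the difference.

Three questions remain. The first is how many passes are needed to beat $\frac15$ with memory polynomial in $k$, $C$, and $\log n$. Enough passes permit an exhaustive search, but we do not know whether polylogarithmically many suffice. The second concerns slack: our construction tolerates $\alpha\le\frac1{8p}$, and the threshold for large shares with a fixed slack, such as the value $0.2$ in the experiments of~\cite{WMLF}, is not determined here. The third is whether the lower bound survives when the items arrive in random order.

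\end{document}
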